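\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled]{algorithm2e}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathbb B}
\newcommand{\cone}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf The Cost of Finding an Informative Incentive:\\
No Polytope Is Asymptotically Harder than the Simplex}
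\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who steers a constrained agent with linear incentives sees only saturated responses until it finds the informative region, whose location is private. We study the cost of this search in the adaptive incentive design model of Vasileiou, Zhang and Zhang, where costs are strongly convex and best responses are observed exactly. Suppose curvature bounds are known, and let $D$ bound the size of the optimal incentive. For scalar strategies, the minimax expected regret over the infinite horizon is an explicit multiple of $\log D$, up to an additive constant. For any fixed $k$-dimensional polytope of strategies, a randomized policy obtains an informative response within $(1+o(1))\,k\log D/\log(k+1)$ expected rounds as $D\to\infty$, and on a simplex no policy has a smaller leading constant. This improves the cutting-plane guarantee by a factor of order $\log k$, and it remains true under integrable i.i.d.\ endogenous noise. Without such noise, the accompanying regret bound is within a factor two of optimal on the centered regular simplex, while smooth strategy sets of dimension at least two admit regret bounded independently of $D$.
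\end{abstract}

\section{Introduction}

Incentive design asks how a system planner can induce self-interested agents to adopt a prescribed behavior by attaching payments to their actions~\cite{ho}. When the agents' costs are private, the payments must be learned through repeated interaction~\cite{ratliff}. Constraints on the actions complicate this task. A consumer who faces a very low price runs at full capacity, and the planner cannot tell from this response how far the price is from the right one.

Vasileiou, Zhang and Zhang~\cite{raid} include this effect in their Regret-Minimizing Adaptive Incentive Design (RAID) problem. They call an incentive \emph{informative} if the response is interior to the strategy set. Their estimator discards all other observations, and their policy reaches the unknown informative region by Gaussian probing. They obtain $O(t^{2/3}\log t)$ regret almost surely. Their later work~\cite{journal} allows coupled costs and attains $O(t^{1/2}\log t)$ squared social-cost regret, and their social-gradient method~\cite{social} is initialized inside the informative region. These guarantees concern a fixed type, and they do not say what the planner must pay to find that region.

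A related line of work learns from revealed preferences. Roth, Ullman and Wu~\cite{roth} induce a target action with subgradient and ellipsoid methods. If each response is used as a cutting plane, the center-of-gravity method~\cite{grunbaum60} finds an informative incentive in $O(k\log D)$ rounds, where $k$ is the dimension and $D$ bounds the optimal incentive. Closest to our main result, Zhang and Conitzer~\cite{zc} determine, up to lower-order terms, how many price queries are needed to learn the values of an agent who buys at most a given number of indivisible goods. For unit demand, which corresponds to a simplex, their biased binary search already saves a factor of order $\log k$. It relies on the combinatorial structure of that demand model.

In this work, we ask how far the regret in RAID can be lowered. For a fixed type, a standard integral law already makes it finite (Lemma~\ref{lem:basic}). The question is therefore how large the total regret must be, and we make two contributions.

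First, we establish lower bounds for all policies. In the scalar model of~\cite{raid}, we determine the minimax total regret up to an additive constant (Theorem~\ref{thm:scalar}). It grows as $\log D$, so no finite bound holds over the whole type class of~\cite{raid}. On a polytope with $N$ vertices, the first informative response takes at least $k\log D/\log N-O(1)$ expected rounds in the worst case (Theorem~\ref{thm:lower}).

Second, we show that on \emph{every} $k$-dimensional polytope, $(\Lambda_k+o(1))\log D$ expected rounds suffice, where
\[
\Lambda_k=\frac{k}{\log(k+1)}
\]
(Theorem~\ref{thm:main}). This matches the lower bound for the simplex. The proof rests on a partition lemma: on any polytope, some query makes the answer fall in each $i$-dimensional affine subspace with probability at most $(i+1)/(k+1)$. The constant $\Lambda_k$ survives integrable i.i.d.\ endogenous noise. In the noise-free response model, the resulting regret bound is sharp up to a factor two, and smooth strategy sets with $k\ge2$ avoid the factor $\log D$ altogether.

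Several ingredients have precedents. The scalar constant comes from Shannon's capacity for symbols of unequal cost~\cite{shannon}, which also governs lopsided search~\cite{kapoor}. For a simplex, the partition lemma is a known Minkowski-type theorem~\cite{aha}. Our use of a flag of faces is motivated by the fact that the boundary of a polytope refines that of a simplex~\cite{grunbaum}. Balancing a posterior is the idea of posterior matching~\cite{sf}, intrinsic volumes serve as search potentials in~\cite{pls}, and we bracket the unknown scale as in unbounded search~\cite{by}.

\noindent\textbf{Notations.} Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\B$ is its closed unit ball, and $\pi_S$ is the orthogonal projection onto a subspace $S$. The normal cone of $\X$ at $x$ is $\cone(x)=\{g:\ip{g}{x-x'}\ge0\ \forall x'\in\X\}$. The letter $c$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, may depend on the known problem data and on tuning parameters, but not on the type, on $D$, or on time.

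\section{Problem Formulation}

The agents in~\cite{raid} have decoupled costs, so we describe one of them. It chooses a strategy in a compact convex set $\X\subset\R^k$. The case $k=1$ is analyzed in~\cite{raid}, where vector strategies are mentioned as an extension. Given an incentive $p\in\R^k$, an agent with nominal cost $\ell$ responds with
\begin{equation}\label{eq:response}
x^*(p)=\argmin_{x\in\X}\ \ell(x)+\ip{p}{x}.
\end{equation}
We place the origin at the planner's desired strategy. The following assumptions are in force throughout.

\begin{assumption}
There is $r>0$ with $r\B\subset\X$. We write $\rho=\max_{x\in\X}\|x\|$.
\end{assumption}

\begin{assumption}\label{ass:types}
The type $\ell$ is a polynomial of degree at most $d$, where $d\ge2$. It satisfies $\ell(0)=0$ and $m\mathbb I\preceq\nabla^2\ell\preceq M\mathbb I$ on $\X$, with $m>0$. The planner knows $\X$, $d$, $m$ and $M$.
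\end{assumption}

The optimal incentive is $z=-\nabla\ell(0)$. Assumption~\ref{ass:types} does not restrict $z$, and we denote by $\Theta_D$ the set of admissible types with $\|z\|\le D$.

A \emph{policy} selects $p(t)$ as a measurable function of a random seed and the earlier responses $x(s)=x^*(p(s))$, $s<t$. Its total regret and its first informative round are
\[
R_\infty=\sum_{t\ge1}\|x(t)\|^2,\qquad
\tau=\inf\{t: x(t)\in\interior\X\}.
\]

\begin{remark}
The estimator in~\cite{raid} receives the exact response and a noisy record of the incentive. That noise can be included in the seed, so our lower bounds cover this setting. Our policies feed back the responses directly and do not use the noisy record.
\end{remark}

The next lemma collects standard facts. Its last part is dual gradient ascent, as in~\cite{roth}; see also~\cite{social}.

\begin{lemma}\label{lem:basic}
Let $\eta=M\rho$, $x=x^*(p)$ and $x'=x^*(p')$. Then
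\begin{align}
\dist(z-p,\cone(x))&\le\eta,\label{eq:cone}\\
\ip{x-x'}{p'-p}&\ge m\|x-x'\|^2.\label{eq:mono}
\end{align}
In particular, $x^*$ is $m^{-1}$-Lipschitz, and $p$ is informative if $\|p-z\|<mr$. The integral law
\begin{equation}\label{eq:integral}
p(t+1)=p(t)+m\,x(t)
\end{equation}
has $R_\infty\le\|p(1)-z\|^2/m^2$.
\end{lemma}
\begin{proof}
Optimality means $-\nabla\ell(x)-p\in\cone(x)$, and $\|\nabla\ell(x)+z\|\le M\rho$. This gives~\eqref{eq:cone}. Adding the optimality inequalities at $x$ and $x'$ and using strong convexity gives~\eqref{eq:mono}. Taking $p'=z$ in~\eqref{eq:mono} yields
$\|p+mx-z\|^2\le\|p-z\|^2-m^2\|x\|^2$, which telescopes.
\end{proof}

\begin{remark}
RAID also asks for identification of the type. A planner who remembers its incentives achieves this at bounded extra regret. Pause~\eqref{eq:integral} when first $\|x(t)\|\le r/3$, and issue $\binom{k+d-1}{k}$ independent uniform incentives from $p(t)+(mr/3)\B$. The responses are interior, so $\nabla\ell(x)=-p$. They have a density, because $\nabla\ell$ maps null sets to null sets. Almost surely, they therefore determine $\nabla\ell$ by polynomial interpolation.
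\end{remark}

\begin{problem}
Determine the growth, as $D\to\infty$, of
\[
R^*(D)=\inf\sup_{\ell\in\Theta_D}\E R_\infty,\qquad
T^*(D)=\inf\sup_{\ell\in\Theta_D}\E\tau,
\]
where the infima are over all policies, which may depend on $D$.
\end{problem}

\section{Fundamental Limits under Saturation}

All lower bounds in this section use the quadratic types
\begin{equation}\label{eq:quadratic}
\ell(x)=\tfrac m2\|x\|^2-\ip{z}{x},
\end{equation}
for which $x^*(p)$ is the point of $\X$ nearest to $(z-p)/m$.

\subsection{Minimax Regret for Scalar Strategies}

\begin{theorem}\label{thm:scalar}
Consider $n$ agents with $\X_i=[-a_i,b_i]$, where $a_i,b_i>0$, and with $|z_i|\le D$. Let $C_i>0$ solve
\[
e^{-C_ia_i^2}+e^{-C_ib_i^2}=1.
\]
The minimax expected total regret, summed over the agents, is
\[
\Big(\sum_{i=1}^n C_i^{-1}\Big)\log D+O(1),
\]
and a deterministic policy attains this bound.
\end{theorem}
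\begin{proof}
See Section~\ref{sec:pf-regret}.
\end{proof}

\begin{remark}
Until its first informative response, Algorithm~1 of~\cite{raid} issues either a Gaussian probe of variance $\sigma^2$ or a fixed incentive $p_0$ given by its initial estimate. By~\eqref{eq:cone}, informative incentives satisfy $|p-z|\le\eta$. If $|z|>|p_0|+\eta$, then $\Prob(\tau\le t)\le t\,e^{-(|z|-\eta)^2/(2\sigma^2)}$. With fixed tuning, its worst-case expected regret before the first update is thus $e^{\Omega(D^2)}$.
\end{remark}

\subsection{Lower Bounds on Polytopes}

For $k\ge2$, a saturated response may lie in the relative interior of an edge or a higher-dimensional face, where it reveals real-valued information. Counting vertices therefore does not by itself give a lower bound. The next result shows that such responses improve on the counting bound by at most a constant.

\begin{theorem}\label{thm:lower}
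If $\X\subset\R^k$ is a polytope with $N$ vertices, then
\[
T^*(D)\ge\frac{k\log D}{\log N}-O(1).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-lower}.
\end{proof}

Every uninformative round costs at least $r^2$, but the regular simplex has inradius only $\rho/k$. A separate argument gives its regret the correct dependence on $k$.

\begin{theorem}\label{thm:simplex}
If $\X\subset\R^k$ is a regular simplex centered at the desired strategy, then
\[
R^*(D)\ge\tfrac12\rho^2\Lambda_k\log D-O(1).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-regret}.
\end{proof}

\section{An Algorithm for Locating\\the Informative Region}

Let $\X$ be a polytope. For almost every $g\in\R^k$, a unique vertex $v(g)$ maximizes $\ip{g}{\cdot}$ over $\X$. At scales much larger than $\eta$, relation~\eqref{eq:cone} suggests an \emph{ideal search problem}: a point $y$ is hidden, and a query $u$ is answered with $v(y-u)$. If $y$ was known to lie in $K$, the answer $v$ confines it to the cell
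\[
K[u,v]=K\cap(u+\cone(v)).
\]
A query has only $k$ degrees of freedom, so in general it cannot equalize all cells. It can always achieve the following balance.

\begin{lemma}\label{lem:balance}
Let $y$ be uniform on a compact convex set $K\subset\R^k$ of positive volume. There is a query $u$ such that, for every affine subspace $A\subset\R^k$,
\begin{equation}\label{eq:balance}
\Prob\big(v(y-u)\in A\big)\le\frac{\dim A+1}{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
See Section~\ref{sec:pf-balance}.
\end{proof}

Define the \emph{balanced tree} as follows. Its root is $K_0=[-2,2]^k$. Each node $K$ carries a fixed query $u$ satisfying~\eqref{eq:balance}, and its children are the cells $K[u,v]$ of positive volume, labeled by $v$. Almost every $y\in K_0$ determines a path $K_0\supset K_1\supset\cdots$.

The case $\dim A=0$ of~\eqref{eq:balance} divides the volume by at least $k+1$ in each step. This alone would allow the cells to become long and thin. The other cases ensure that the diameter shrinks at the corresponding rate.

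\begin{lemma}\label{lem:contract}
Let $y$ be uniform on $K_0$ and let $0<\beta<1/\Lambda_k$. Then $e^{\beta t}\diam K_t\to0$ in probability.
\end{lemma}
\begin{proof}
See Section~\ref{sec:pf-contract}.
\end{proof}

Algorithm~\ref{alg:one} first bounds $\|z\|$, using a finite $r/(2\rho)$-net $U$ of the unit sphere. It then maintains a ball $o+L\B$ containing $z$, and shrinks it by running a randomly shifted copy of the first $H$ levels of the tree. We call one pass through this loop a \emph{stage}, and say that it \emph{succeeds} if it updates $(o,L)$.

\SetKwComment{Comment}{/* }{ */}
\SetKwInOut{KwParameters}{Parameters}
\begin{algorithm}
\caption{Balanced Incentive Search}\label{alg:one}
\KwParameters{$\beta\in(0,1/\Lambda_k)$, $H\in\mathbb N$, $\xi>0$}
\Comment{Bracketing phase}
For $l=1,2,\ldots$, issue $e^{l^2}g$ for every $g\in U$, and stop at the first $l$ with $\ip{g}{x^*(e^{l^2}g)}<0$ for all $g\in U$\;
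Set $o\gets0$ and $L\gets4\rho(e^{l^2}+\eta)/r$\;
\Comment{Search phase}
\While{$\xi L\ge\eta$}{
Draw $\zeta$ uniformly from $[-1,1]^k$\;
Descend $H$ levels from $K_0$: at a node with query $u$, issue $p=o+L(u-\zeta)$ and move to the child labeled by the response. If there is no such child, abandon the stage\;
\If{a node $K$ of depth $H$ is reached and $\diam K<e^{-\beta H}$}{
Pick $y'\in K$ and set $o\gets o+L(y'-\zeta)$\;
Set $L\gets e^{-\beta H}L$\;}
}
\Comment{Regulation phase}
Run~\eqref{eq:integral}, starting from the incentive $o$\;
\end{algorithm}

Our main result bounds the cost of this policy.

\begin{theorem}\label{thm:main}
Let $\X\subset\R^k$ be a polytope and let $\varepsilon>0$. There are $\beta$, $H$, $\xi$ and a constant $c_\varepsilon$ such that, for every admissible type, Algorithm~\ref{alg:one} satisfies
\[
\max\{\E\tau,\ \rho^{-2}\E R_\infty\}\le(\Lambda_k+\varepsilon)\log(1+\|z\|)+c_\varepsilon.
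\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-main}.
\end{proof}

The algorithm does not use $D$. Together with Theorems~\ref{thm:lower} and~\ref{thm:simplex}, it gives the following extremal statement.

\begin{corollary}\label{cor:extremal}
For every polytope $\X\subset\R^k$,
\[
\limsup_{D\to\infty}\frac{T^*(D)}{\log D}\le\Lambda_k,\qquad
\limsup_{D\to\infty}\frac{R^*(D)}{\rho^2\log D}\le\Lambda_k.
\]
For every simplex, the first ratio converges to $\Lambda_k$. For the centered regular simplex, the second has lower limit at least $\Lambda_k/2$.
\end{corollary}

The search time has the same leading behavior when noise enters the agent's response, which is the error-in-variables setting raised in~\cite{raid} and studied in~\cite{journal}.

\begin{proposition}\label{prop:noise}
Suppose instead that $x(t)=x^*(p(t)+e(t))$. Assume the unobserved shocks $e(t)$ are i.i.d.\ with a fixed law, are independent of the seed, and satisfy $\E\|e(1)\|<\infty$. Then Theorem~\ref{thm:lower} and the statements about $T^*(D)$ in Corollary~\ref{cor:extremal} remain valid.
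\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-props}.
\end{proof}

We return to the response model~\eqref{eq:response}. On a smooth boundary, a saturated response reveals a direction, and the planner can triangulate.

\begin{proposition}\label{prop:smooth}
Let $k\ge2$, and suppose that each boundary point of $\X$ has a unique outer unit normal. A deterministic policy achieves $R_\infty\le\rho^2(3+49M^2/m^2)$ for every admissible type.
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-props}.
\end{proof}

\section{Examples}

The simulations in~\cite{raid} use three agents with strategies in $[-1,1]$ and target $0.5$. In our coordinates, $a_i=1.5$ and $b_i=0.5$. Then $s=e^{-C_i/4}$ solves $s^9+s=1$, so $s\approx0.8243$ and $C_i\approx0.773$. The minimax total regret is approximately $3.88\log D$. The policy attaining it places each incentive about $17.6\%$ of the way along the interval of candidates, since an excessive incentive costs nine times as much as an insufficient one.

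Next, consider an agent who divides one unit of demand among $16$ options, with an interior target. Here $k=15$ and $T^*(D)=(3.75+o(1))\log_2D$. No $15$-dimensional polytope has a larger leading constant. For comparison, by~\eqref{eq:mono} each uninformative response gives a cut that retains $z+mr\B$. The guarantee from cutting at the center of gravity~\cite{grunbaum60} therefore has leading term $k\log D/\log\frac{e}{e-1}\approx22.7\log_2D$.

Finally, let $\X$ be a box. By~\eqref{eq:cone}, each response certifies $z_i\le p_i+\eta$ or $z_i\ge p_i-\eta$ in every coordinate. Simultaneous bisection followed by~\eqref{eq:integral} gives $T^*(D)\le\log_2D+O(1)$. Theorem~\ref{thm:lower} is thus tight for boxes as well as for simplices.

\section{Proofs}

\subsection{Proofs of Theorems~\ref{thm:scalar} and~\ref{thm:simplex}}\label{sec:pf-regret}

\begin{lemma}\label{lem:kraft}
Let $z$ be uniform on $[-D,D]$. Suppose $z$ determines a finite or infinite binary word, and each finite word arises from a set of $z$ of measure at most $w$. Let $J$ be the total price of the word when the two symbols have prices $\alpha_0,\alpha_1>0$, and let $e^{-C\alpha_0}+e^{-C\alpha_1}=1$. Then, for $D\ge1$,
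\[
\E J\ge C^{-1}\log D-c,
\]
where $c$ depends only on $w$, $\alpha_0$ and $\alpha_1$.
\end{lemma}
\begin{proof}
For $s\ge0$, the words of price at most $s$ are the internal nodes of a finite full binary tree. Its leaves have price at most $s+\alpha_0+\alpha_1$, and the sum of $e^{-C\cdot\mathrm{price}}$ over the leaves is one. There are fewer internal nodes than leaves, hence at most $e^{C(s+\alpha_0+\alpha_1)}$. It follows that $\Prob(J\le s)\le ce^{Cs}/D$. Now integrate $\Prob(J>s)$ over $0\le s\le C^{-1}\log D$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:scalar}}]
For the lower bound, use~\eqref{eq:quadratic} with independent $z_i$, uniform on $[-D,D]$. Fix $i$, and condition on the seed and the other types. Record which endpoint agent $i$ plays in each round before its first interior response. A finite record determines the next incentive $p_i$, and the next response is interior only if $z_i\in(p_i-ma_i,p_i+mb_i)$. Apply Lemma~\ref{lem:kraft} with prices $a_i^2$ and $b_i^2$, and sum over $i$.

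For the upper bound, treat each agent separately and omit $i$. Maintain an interval $I\ni z$, initially $[-D,D]$. Issue the point $p$ that leaves a fraction $e^{-Ca^2}$ of $I$ on its left. If $x<0$, then $z<p$ by~\eqref{eq:mono}, and if $x=0$, then $z=p$. In these cases keep the left part; the round costs at most $a^2$. If $x>0$, keep the right part; the round costs at most $b^2$. In all cases, the cost is at most $C^{-1}$ times the decrease of $\log|I|$. The regret until $|I|\le1$ is therefore at most $C^{-1}\log(2D)+\rho^2$. Running~\eqref{eq:integral} from a point of $I$ adds at most $m^{-2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:simplex}}]
Let $N=k+1$. Rescaling the strategies preserves $R_\infty/\rho^2$ and changes $m$, $M$ and $D$ by constant factors. We may thus take $\X=\{x\in\R_+^N:\sum_ix_i=1\}$ inside its affine hull, with target $\mathbf 1/N$ and $\rho^2=1-1/N$. A round costs $\sum_i(x_i-1/N)^2$.

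Use~\eqref{eq:quadratic} with a vector $\tilde z\in\R^N$ whose entries are independent and uniform on $[-D/\sqrt N,D/\sqrt N]$. The optimal incentive is the projection of $\tilde z$ onto $\mathbf 1^\perp$, so it has norm at most $D$. With $y=(\tilde z-p)/m$, the response has the form $x_l=\max\{y_l-\mu,0\}$ for some $\mu\in\R$.

Fix $i$, and condition on the seed and on $\tilde z_l$ for $l\ne i$. Record $x_i\in\{0,1\}$ in each round before the first one with $0<x_i<1$. If $x_i=1$, the response is the $i$-th vertex. If $x_i=0$, it is the point of the opposite facet nearest to $y$, which does not depend on $y_i$. A finite record therefore determines all past responses and the next incentive. Moreover, $0<x_i<1$ forces $|y_i-\max_{l\ne i}y_l|\le1$, which confines $\tilde z_i$ to an interval of length $2m$.

Lemma~\ref{lem:kraft} applies with $\alpha_0=N^{-2}$ and $\alpha_1=(1-1/N)^2$. Summing over $i$ gives $R^*(D)\ge(N/C)\log D-O(1)$. For $C'=2\alpha_1^{-1}\log N$, we have $e^{-C'\alpha_1}=N^{-2}$ and
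\[
e^{-C'\alpha_0}\le e^{-1/(N^2-1)}\le1-N^{-2}.
\]
Hence $C\le C'$, and $N/C'=\rho^2\Lambda_k/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

\begin{proof}
Use~\eqref{eq:quadratic} with $z$ uniform on $D\B$, and rescale incentives so that $m=1$. By conditioning on the seed, it suffices to treat deterministic policies. The responses $x,x'$ of types $z,z'$ to a common incentive satisfy $\|x-x'\|^2\le\ip{x-x'}{z-z'}$. Thus, for any subspace $S$,
\begin{equation}\label{eq:unique}
z-z'\perp S\ \text{ and }\ x-x'\in S\quad\Longrightarrow\quad x=x'.
\end{equation}

Let $\mathcal S$ be the finite family of subspaces spanned by differences of vertices, including $\{0\}$. For $S\in\mathcal S$, let $N_S$ be the number of classes of vertices modulo $S$. For $S\ne\R^k$, define
\[
f_S(t)=\sup\ \vol_{\dim A}\{z\in A:\tau\le t\},
\]
with the supremum over deterministic policies and translates $A$ of $S^\perp$. Then $f_S(0)=0$. Set $f_{\R^k}\equiv1$. We claim that, for $S\ne\R^k$,
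\begin{equation}\label{eq:recursion}
f_S(t)\le N_Sf_S(t-1)+c\sum_{S'\in\mathcal S,\ S'\supsetneq S}f_{S'}(t-1).
\end{equation}
Fix $A$ and a policy with first incentive $p$. Sort the types $z\in A$ by the face $F$ whose relative interior contains the first response. Let $S_F\in\mathcal S$ be the direction space of $F$.

First, consider all faces with $S_F\subset S$. The response is then uninformative and congruent to a vertex modulo $S$. By~\eqref{eq:unique}, at most $N_S$ such responses occur on $A$. Each is followed by a deterministic policy, which gives the first term of~\eqref{eq:recursion}.

Second, fix a face with $S'=S+S_F\supsetneq S$. The types sorted to $F$ satisfy $z-p-x\perp S_F$. Any two of them therefore have $\|\pi_{S_F}(z-z')\|\le2\rho$ and $\pi_S(z-z')=0$. Since $(\pi_S,\pi_{S_F})$ is injective on $S'$, their projections onto $S'$ form a set of diameter at most $c$. Slice $A$ into translates of $S'^\perp$. Within a slice, all types sorted to $F$ give the same response, by~\eqref{eq:unique}. If $S'\ne\R^k$, that response is uninformative, and if $S'=\R^k$, the slice is a point. In both cases the slice contributes at most $f_{S'}(t-1)$. Fubini's theorem proves~\eqref{eq:recursion}.

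For $S\ne\{0\}$ we have $N_S\le N-1$. Downward induction on $\dim S$ gives $f_S(t)\le c(N-\frac12)^t$ for these $S$, and then~\eqref{eq:recursion} gives $f_{\{0\}}(t)\le cN^t$. Hence
\[
\Prob(\tau\le t)\le cN^tD^{-k}.
\]
Summing $\Prob(\tau>t)$ over $0\le t\le k\log D/\log N$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balance}}\label{sec:pf-balance}

\begin{proof}
Choose faces $F_0\subset F_1\subset\cdots\subset F_k=\X$ with $\dim F_i=i$. Give each vertex the color $\chi(v)=\min\{i:v\in F_i\}$. A vertex of color $i\ge1$ lies outside the affine hull of $F_{i-1}$, so vertices of distinct colors are affinely independent. An affine subspace $A$ therefore contains vertices of at most $\dim A+1$ colors. It suffices to find $u$ for which every color has probability $1/(k+1)$.

Pick a vertex $b_i$ of each color $i$, and let $a(v)\in\R^k$ be the coordinate vector of $v-b_0$ in the basis $(b_i-b_0)_{i=1}^k$. The only vertex of color $0$ is $b_0$. If $\chi(v)=i\ge1$, then $a(v)_l=0$ for $l>i$. Also $a(v)_i>0$, because $F_i$ lies on one side of its facet $F_{i-1}$.

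Let $\mathbf e_1,\ldots,\mathbf e_k$ be the standard basis, $\mathbf e_0=0$, and $\bar{\mathbf e}=\frac1{k+1}\sum_{i=0}^k\mathbf e_i$. For $\nu\in[0,1]$, put
\[
a_\nu(v)=(1-\nu)a(v)+\nu\,\mathbf e_{\chi(v)}.
\]
For $s\in\R^k$, let $v_{\nu,s}(y)$ be the vertex that maximizes $\ip{y}{v}-\ip{s}{a_\nu(v)}$. It is unique for almost every $y$. By dominated convergence,
\[
\phi_\nu(s)=\bar{\mathbf e}-\E\,\mathbf e_{\chi(v_{\nu,s}(y))}
\]
is continuous in $(\nu,s)$. It vanishes exactly when all colors are equally likely. Since $K$ is bounded, there is $b<\infty$ such that every maximizer $v$ satisfies
\begin{equation}\label{eq:nearmin}
\ip{s}{a_\nu(v)}\le\min_{v'}\ip{s}{a_\nu(v')}+b.
\end{equation}

Suppose $\phi_\nu(s)=0$. Then there are maximizers $b_0,v_1,\ldots,v_k$ with $\chi(v_i)=i$. As $a_\nu(b_0)=0$, inequality~\eqref{eq:nearmin} gives $|\ip{s}{a_\nu(v_i)}|\le b$ for each $i$. The matrix with rows $a_\nu(v_i)$ is triangular. Its entries are bounded and its diagonal is bounded away from zero, uniformly in $\nu$ and the $v_i$. The zeros of all the maps $\phi_\nu$ therefore lie in one bounded set.

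At $\nu=1$, inequality~\eqref{eq:nearmin} yields
\[
\ip{s}{\phi_1(s)}\ge\ip{s}{\bar{\mathbf e}}-\min_{0\le i\le k}\ip{s}{\mathbf e_i}-b.
\]
The right side is positive for large $\|s\|$, because $\bar{\mathbf e}$ is interior to the convex hull of $\mathbf e_0,\ldots,\mathbf e_k$. Thus $\phi_1$ has Brouwer degree one on a large ball. By homotopy invariance so does $\phi_0$, which consequently has a zero $s$. Finally, $\ip{s}{a(v)}=\ip{u}{v-b_0}$ for some $u$ and all $v$, so $v_{0,s}(y)=v(y-u)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}\label{sec:pf-contract}

We use the intrinsic volumes $V_0=1,V_1,\ldots,V_k$ of nonempty compact convex sets~\cite{schneider}, and set $V_j(\emptyset)=0$. They are monotone under inclusion and invariant under rigid motions. On sets of dimension at most $j$, $V_j$ is the $j$-dimensional volume. On a box, it is the $j$-th elementary symmetric function of the side lengths. Steiner's formula states that
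\begin{equation}\label{eq:steiner}
V_j(A+\omega\B)=V_j(A)+\sum_{i<j}c_{ij}\,\omega^{j-i}V_i(A),
\end{equation}
where $c_{ij}>0$ depends only on $i$, $j$ and $k$.

By John's theorem, a convex body $K$ can be translated so that $\mathcal E\subset K\subset k\mathcal E$ for a centered ellipsoid $\mathcal E$. Let $\sigma_1\ge\cdots\ge\sigma_k$ be its semi-axes, and set $\sigma_{k+1}=0$. Comparison with boxes gives
\begin{equation}\label{eq:axes}
c^{-1}\sigma_1\cdots\sigma_j\le V_j(K)\le c\,\sigma_1\cdots\sigma_j.
\end{equation}

The next lemma shows that $V_j$ is almost additive over suitable groups of cells when $K$ is almost $j$-dimensional.

\begin{lemma}\label{lem:gap}
Let $K$ be a node of the balanced tree and let $1\le j\le k$. There is a subspace $S$ of dimension $k-j$ such that, for every $u$,
\[
\sum_{\Gamma}\max_{v\in\Gamma}V_j(K[u,v])\le\Big(1+c\,\frac{\sigma_{j+1}}{\sigma_j}\Big)V_j(K).
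\]
Here $\Gamma$ ranges over the classes of vertices modulo $S$, and $c$ depends only on $\X$.
\end{lemma}
\begin{proof}
For $j=k$, take $S=\{0\}$ and use additivity of volume. Let $j<k$, and translate $K$ and $u$ so that $\mathcal E$ is centered. Every facet normal of $K$ is parallel to a coordinate vector or to a difference of vertices of $\X$. Only finitely many directions thus occur in the whole tree.

We first construct $S$. The polar body satisfies $k^{-1}\mathcal E^\circ\subset K^\circ\subset\mathcal E^\circ$, and its vertices are facet normals of $K$. It contains a centered ball of radius $1/(k\sigma_{j+1})$ in a subspace $S_0$ of dimension $k-j$. Call a vertex of $K^\circ$ \emph{long} if its norm is at least this radius. The long vertices span at least $k-j$ dimensions. Otherwise, a unit vector $g\in S_0$ would be orthogonal to all of them, and $\max_{w\in K^\circ}\ip{g}{w}$ would be smaller than the radius.

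Let $S$ be spanned by $k-j$ independent long vertices. Each such vertex $w$ satisfies $|\ip{w}{y}|\le k$ on $K$, so $|\ip{w}{y}|/\|w\|\le k^2\sigma_{j+1}$. There are finitely many possible sets of directions, and hence
\[
\|\pi_Sy\|\le\omega:=c\,\sigma_{j+1}\quad\text{for all }y\in K.
\]

Write $\pi=\pi_{S^\perp}$ and $\Delta=(\sigma_{j+1}/\sigma_j)V_j(K)$. For any fixed $c'$, the set $K+c'\omega\B$ lies in a box with half-sides $k\sigma_l+c'\omega$. By~\eqref{eq:axes}, every compact convex subset $A$ of it satisfies
\begin{equation}\label{eq:lowerterms}
\omega^{j-i}V_i(A)\le c\Delta,\qquad i<j.
\end{equation}
We have $K[u,v]\subset\pi K[u,v]+\omega\B$ and $\pi K\subset K+\omega\B$. From~\eqref{eq:steiner} and~\eqref{eq:lowerterms},
\begin{equation}\label{eq:project}
\begin{aligned}
V_j(K[u,v])&\le\vol_j(\pi K[u,v])+c\Delta,\\
\vol_j(\pi K)&\le V_j(K)+c\Delta.
\end{aligned}
\end{equation}

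Now let $w=v-v'\notin S$. The function $\ip{w}{\cdot-u}$ is nonnegative on $K[u,v]$ and nonpositive on $K[u,v']$. Every point $q$ of $Q=\pi K[u,v]\cap\pi K[u,v']$ is within $\omega$ of both cells, so $|\ip{w}{q-u}|\le\omega\|w\|$. By finiteness, $\|\pi w\|$ is bounded away from zero. Hence $Q$ lies in a slab of $S^\perp$ of width at most $c\omega$. The projection of $Q$ onto the middle hyperplane of the slab lies in $K+c'\omega\B$. By~\eqref{eq:lowerterms} with $i=j-1$, we get $\vol_j(Q)\le c\Delta$.

Choose a maximizing vertex in each class. The projected cells of these vertices lie in $\pi K$, and their pairwise intersections have volume at most $c\Delta$. Their volumes therefore sum to at most $\vol_j(\pi K)+c\Delta$. Combining this with~\eqref{eq:project} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:contract}}]
Given the path up to $K_t$, the point $y$ is uniform on $K_t$. Write $\E_t$ for this conditional expectation, $u$ for the query at $K_t$, and $\sigma_j$ for the semi-axes associated with $K_t$.

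\emph{Step 1: one intrinsic volume.} Fix $1\le j\le k$ and take $S$ from Lemma~\ref{lem:gap}. Let $q_\Gamma$ be the conditional probability that the answer lies in the class $\Gamma$. Any $l$ classes lie in an affine subspace of dimension at most $k-j+l-1$. By~\eqref{eq:balance}, their total probability is at most $(k-j+l)/(k+1)$. So $q$ is majorized by
\[
q^{(j)}=\tfrac1{k+1}(k+1-j,\underbrace{1,\ldots,1}_{j},0,\ldots,0).
\]
Let $a_\Gamma=\max_{v\in\Gamma}V_j(K_t[u,v])/V_j(K_t)$ and $\lambda\in(0,1)$. H\"older's inequality, Lemma~\ref{lem:gap} and the Schur convexity of $\|\cdot\|_{1/(1-\lambda)}$ give
\begin{align*}
\E_t\frac{V_j(K_{t+1})^\lambda}{V_j(K_t)^\lambda}
&\le\sum_\Gamma q_\Gamma a_\Gamma^\lambda\\
&\le\Big(1+c\,\frac{\sigma_{j+1}}{\sigma_j}\Big)^{\lambda}\|q^{(j)}\|_{1/(1-\lambda)}.
\end{align*}
As $\lambda\to0$, we have $\log\|q^{(j)}\|_{1/(1-\lambda)}=-\lambda h_j+o(\lambda)$, where
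\[
h_j=\log(k+1)-\frac{k+1-j}{k+1}\log(k+1-j)
\]
is the entropy of $q^{(j)}$. This expression is concave in $j$, with $h_0=0$ and $h_k=\log(k+1)$. Hence $h_j\ge j/\Lambda_k>j\beta$. We can therefore fix $\lambda$, and then $\delta>0$ and $\kappa<1$, such that for all $1\le j\le k$,
\begin{equation}\label{eq:drift}
e^{\lambda j\beta}\,\E_tV_j(K_{t+1})^\lambda\le\kappa V_j(K_t)^\lambda
\quad\text{if }\sigma_{j+1}\le\delta\sigma_j.
\end{equation}
The condition always holds for $j=k$.

\emph{Step 2: a Lyapunov function.} For $\vartheta>0$ to be chosen, define
\[
Z_j(t)=\vartheta^{j(k-j)}\big(e^{j\beta t}V_j(K_t)\big)^\lambda,\qquad
W_t=\sum_{j=0}^kZ_j(t).
\]
Here $Z_0=1$. If the condition in~\eqref{eq:drift} holds, then $\E_tZ_j(t+1)\le\kappa Z_j(t)$.

If it fails, then $1\le j<k$, and~\eqref{eq:axes} gives $V_j^2\le(c/\delta)V_{j-1}V_{j+1}$ on $K_t$. The second difference of $j(k-j)$ equals $-2$, so
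\[
Z_j(t)^2\le\vartheta^2(c/\delta)^\lambda Z_{j-1}(t)Z_{j+1}(t).
\]
By monotonicity of $V_j$, we then have $Z_j(t+1)\le e^{\lambda k\beta}Z_j(t)\le c\vartheta W_t$, with $c$ independent of $\vartheta$. Summing over $j$,
\[
\E_tW_{t+1}\le1+(\kappa+ck\vartheta)W_t.
\]
Choose $\vartheta$ with $\kappa+ck\vartheta<1$. Then $\sup_t\E W_t<\infty$. Since $\diam K_t\le V_1(K_t)$, the sequence $e^{\beta t}\diam K_t$ is bounded in probability. This holds for every $\beta\in(0,1/\Lambda_k)$, and applying it to a slightly larger $\beta$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

We first transfer Lemma~\ref{lem:contract} from the ideal problem to the actual agent.

\begin{lemma}\label{lem:stage}
For $\beta\in(0,1/\Lambda_k)$ and $\epsilon\in(0,1)$, there are $H$ and $\xi$ with the following property. Suppose a stage starts with $\|z-o\|\le L$. There is a set $G$ of shifts, determined by $(z,o,L)$, with $\Prob(\zeta\in G)\ge1-\epsilon$. Whenever all responses in the stage satisfy
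\begin{equation}\label{eq:tolerance}
\dist(z-p,\cone(x))\le\xi L,
\end{equation}
the stage preserves $\|z-o\|\le L$, and it succeeds if $\zeta\in G$.
\end{lemma}
\begin{proof}
Put $y=(z-o)/L+\zeta$. Then $y\in K_0$, and its density is at most $2^k$ times the uniform density on $K_0$. At a node with query $u$ we have $z-p=L(y-u)$, so~\eqref{eq:tolerance} reads $\dist(y-u,\cone(x))\le\xi$.

Call a node of depth $H$ \emph{small} if its diameter is less than $e^{-\beta H}$. By Lemma~\ref{lem:contract}, we can fix $H$ so that the path of a uniform point reaches a small node with probability at least $1-2^{-k-1}\epsilon$. For a small node $K$, reached through queries $u_s$ and labels $v_s$, define
\[
K^\xi=\{\tilde y\in K_0:\dist(\tilde y-u_s,\cone(v_s))\le\xi\ \ \forall s\}.
\]
These compact sets decrease to $K$ as $\xi\downarrow0$. The truncated tree is finite, so we can fix $\xi>0$ such that
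\begin{enumerate}
\item $\diam K^\xi\le e^{-\beta H}$ for every small node $K$;
\item a uniform point of $K_0$ is, with probability at least $1-2^{-k-1}\epsilon$, farther than $\xi$ from every hyperplane $u+(v-v')^\perp$, where $u$ is a query of the truncated tree and $v\ne v'$ are vertices.
\end{enumerate}

If the stage succeeds at $K$, then $y$ and $y'$ both lie in $K^\xi$. The new center is therefore at distance $L\|y-y'\|\le e^{-\beta H}L$ from $z$. Otherwise $(o,L)$ is unchanged.

Let $G$ consist of the shifts for which the ideal path of $y$ reaches a small node and $y$ is farther than $\xi$ from all the hyperplanes above. The density bound gives $\Prob(\zeta\in G)\ge1-\epsilon$. By~\eqref{eq:tolerance}, the response maximizes $\ip{g}{\cdot}$ over $\X$ for some $g$ within $\xi$ of $y-u$. For $\zeta\in G$, each such $g$ has the unique maximizer $v(y-u)$. The stage thus follows the ideal path and succeeds.
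\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Every $g\in\cone(x)$ satisfies $\ip{g}{x}\ge r\|g\|$. By~\eqref{eq:cone},
\begin{equation}\label{eq:cut}
\ip{z-p}{x^*(p)}\ge r\|z-p\|-2\rho\eta.
\end{equation}
Consider the bracketing test at scale $s=e^{l^2}$. For $g\in U$ and $x=x^*(sg)$, inequality~\eqref{eq:cut} gives
\[
-s\ip{g}{x}\ge rs-2\rho(\|z\|+\eta).
\]
So the test passes once $s>2\rho(\|z\|+\eta)/r$. Conversely, suppose it passes and $z\ne0$. Choose $g\in U$ within $r/(2\rho)$ of $z/\|z\|$. Then $\ip{z}{x}\le r\|z\|/2$, and~\eqref{eq:cut} gives
\[
r\|z\|-rs-2\rho\eta\le r\|z\|/2+\rho s.
\]
Hence $\|z\|\le4\rho(s+\eta)/r$. With $\psi=\log(1+\|z\|)$, bracketing therefore takes $O(1+\sqrt\psi)$ rounds. It ends with $\|z\|\le L$ and $\log L\le\psi+O(1+\sqrt\psi)$.

Take $H$ and $\xi$ from Lemma~\ref{lem:stage}. During the search phase $\xi L\ge\eta$, so~\eqref{eq:tolerance} follows from~\eqref{eq:cone}. Each stage takes at most $H$ rounds and succeeds with conditional probability at least $1-\epsilon$. Each success lowers $\log L$ by $\beta H$. The expected length of the first two phases is thus at most
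\[
\frac{\psi}{\beta(1-\epsilon)}+O(1+\sqrt\psi),
\]
and each of their rounds costs at most $\rho^2$.

Regulation starts with $\|z-o\|\le\eta/\xi$, so its regret is $O(1)$ by Lemma~\ref{lem:basic}. It has $O(1)$ uninformative rounds, since each costs at least $r^2$. Choose $\beta$ and $\epsilon$ so that $1/(\beta(1-\epsilon))\le\Lambda_k+\varepsilon/2$, and absorb $O(\sqrt\psi)$ into $\varepsilon\psi/2+c_\varepsilon$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:noise} and~\ref{prop:smooth}}\label{sec:pf-props}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:noise}}]
Conditioned on the seed and all shocks, $p(t)+e(t)$ is a deterministic policy for the model~\eqref{eq:response}. The proof of Theorem~\ref{thm:lower} therefore applies.

For the upper bound, fix $\beta$, $\epsilon$, $H$ and $\xi$ as in Lemma~\ref{lem:stage}. Let $D$ be large, $\bar L=\log\log D$, and $t_D=\log D/(\beta(1-\epsilon))$. An \emph{attempt} starts at $(o,L)=(0,D)$ and runs stages until $L\le\bar L$. It then issues $\lceil\sqrt{\log D}\rceil$ independent uniform incentives from $o+2\bar L\B$. The policy repeats attempts, cutting each off after $\lceil(1+\epsilon)t_D\rceil$ rounds. In the estimates below, constants may depend on the law of the shocks.

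Call a stage \emph{corrupted} if $\eta+\|e(t)\|>\xi L$ in one of its rounds. An uncorrupted stage satisfies~\eqref{eq:tolerance}. Up to the first corrupted stage of an attempt, each stage therefore starts with $\|z-o\|\le L$, and it succeeds or is corrupted with conditional probability at least $1-\epsilon$. At each value of $L$, the expected number of these stages is at most $1/(1-\epsilon)$. By Markov's inequality, each is corrupted with conditional probability at most $c/L$. The values of $L$ form a geometric sequence, so a corruption occurs with probability $O(1/\bar L)$.

At most $\lceil\log D/(\beta H)\rceil$ successes are needed. By the law of large numbers, with probability $1-o(1)$ the stages end within $(1+\epsilon/2)t_D$ rounds and leave $\|z-o\|\le\bar L$. The final probes then fit before the cutoff.

A probe is informative if $\|p+e(t)-z\|<mr$. Since $\Prob(\|e(t)\|\le\bar L/2)\to1$, this happens with probability at least $c\bar L^{-k}$, independently across probes. As $\sqrt{\log D}\,\bar L^{-k}\to\infty$, each attempt yields an informative response with probability $1-o(1)$, uniformly over $\Theta_D$. Hence $\E\tau\le(1+\epsilon+o(1))t_D$. Let $\epsilon\to0$ and $\beta\to1/\Lambda_k$.
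\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:smooth}}]
We locate $z$ to within $7\eta$ in at most three rounds and then run~\eqref{eq:integral}. The bound follows from Lemma~\ref{lem:basic}. An interior response gives $\|z-p\|\le\eta$ at once. Otherwise, the response to $p_l$ has a known unit normal $\nu_l$, and~\eqref{eq:cone} gives
\[
z=p_l+s_l\nu_l+w_l,\qquad s_l\ge0,\quad\|w_l\|\le\eta.
\]

Issue $p_1=0$. Choose a unit vector $g\perp\nu_1$, and issue $p_2=4\eta g$. Then
\[
s_2\nu_2=s_1\nu_1-4\eta g+w_1-w_2.
\]
Let $\alpha\le1$ be the norm of the component of $\nu_2$ orthogonal to $\nu_1$. The identity gives $2\eta\le s_2\alpha\le6\eta$ and $s_1\le s_2+2\eta$. Thus $\alpha>0$, and $L=8\eta/\alpha$ satisfies $L\ge\max\{s_1,8\eta\}$.

Issue $p_3=Lg$. With $w=w_1-w_3$, we have $s_3\nu_3=s_1\nu_1-Lg+w$. The planner can therefore compute
\[
\hat s=-L\,\frac{\ip{\nu_3}{\nu_1}}{\ip{\nu_3}{g}}
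=L\,\frac{s_1+\ip{w}{\nu_1}}{L-\ip{w}{g}}.
\]
It follows that $|\hat s-s_1|\le4\eta L/(L-2\eta)\le6\eta$, and so $\|z-\hat s\nu_1\|\le7\eta$.
\end{proof}

\section{Concluding Remarks}

When best responses are observed exactly, the regret in RAID need not grow with time. On polytopes, saturation still forces it to grow with the size of the unknown incentive. We determined this cost up to an additive constant for scalar strategies. For $k$-dimensional polytopes, we showed that the largest possible coefficient of $\log D$ in the minimax search time is $k/\log(k+1)$, and that the simplex attains it.

Three questions remain. First, for $k\ge2$ our bounds on the worst-case regret coefficient differ by a factor two. Second, Lemma~\ref{lem:gap} uses finiteness of the vertex set, and we do not know whether the simplex is extremal among all convex bodies. Third, our results count rounds for a fixed polytope. We have not bounded the effort of computing balanced queries, nor the dependence of the additive constants on the polytope.

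\end{document}
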